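\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\title{Provable Linearization of Noisy-or Networks\\ and Other Nonlinear Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Tensor decomposition gives polynomial-time algorithms for many models in which the observations depend linearly on the hidden variables. Arora, Ge, Ma and Risteski asked whether it can also handle nonlinear models. They showed that it can for random noisy-or networks, up to a systematic error that more data does not remove.

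We give a general reduction from nonlinear models to linear ones. Suppose that the $i$-th of $n$ observed bits equals $1$ with probability $f(x_i)$, where $x=b+Wd$. Here $f$ is a known increasing analytic link, $W\in\R^{n\times m}$ is an unknown incoherent matrix, and the hidden vector $d$ has an \emph{arbitrary} unknown distribution. If the $x_i$ are bounded and $n$ exceeds $m$ by a factor $n^{o(1)}$, we estimate any fixed number of moments of $x$ to any inverse polynomial accuracy in polynomial time.

Consequently, full rank and incoherence suffice to learn the weights of noisy-or networks, sigmoid belief networks and restricted Boltzmann machines, even when the hidden units are dependent, provided their distribution is nondegenerate. For noisy-or networks with independent causes and $n$ polynomially larger than $m$, we reach every accuracy $\eps$ in time $\poly(n,1/\eps)$.

The main new tool is a version of online PCA that finds the column span of $W$ through the nonlinearity, from any starting point. Its systematic error is always a small fraction of its current error.
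\end{abstract}

\section{Introduction}

The method of moments has made the learning of linear latent variable models fairly routine. One estimates a few moment tensors and decomposes them. If the weight matrix has full rank, the parameters come out to any desired accuracy \cite{AGHKT}. Many models in actual use, however, pass a linear function of the hidden variables through a nonlinearity before anything is observed. Such a model has a hidden vector $d\in\R^m$ and observed bits $s_1,\dots,s_n$, independent given $d$, with
\begin{equation}\label{eq:model}
\Pr[s_i=1\mid d]=f(x_i),\qquad x=b+Wd .
\end{equation}
The link $f(u)=1-e^{-u}$ gives the \emph{noisy-or network}, in which $d$ lists a patient's diseases and $s$ the symptoms. The logistic link gives the bottom layer of a sigmoid belief network, the visible layer of a restricted Boltzmann machine (RBM), and logistic factor analysis. We call the observed bits symptoms in all cases.

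Arora, Ge, Ma and Risteski \cite{AGMR} asked whether matrix and tensor factorization can help with nonlinear models, and obtained such a result for noisy-or networks. They assume independent diseases with a common known prior $\rho$, and a random $W$ of density $p$. Their algorithm decomposes a tensor of pointwise mutual informations (PMI) and has relative error $\tilde O(\rho\sqrt{pm})$, however many samples it gets. Their deterministic version needs incoherence, a spectral domination condition, and a least singular value of the largest possible order. Other algorithms for noisy-or networks assume a known graph \cite{HS}, small fan-in and restricted weights \cite{KM}, special quartets of symptoms \cite{JHS}, or anchor symptoms \cite{HHS}. There are also algorithms for random sparse deep networks \cite{ABGM} and for ferromagnetic RBMs of bounded degree \cite{BKM}.

A different approach treats the vector $x$ of each sample as a parameter to be estimated. This is done in one-bit matrix completion \cite{DPBW} and in generalized factor analysis \cite{CLZ,HG}. The resulting bounds improve as $n$ grows, but they do not tend to zero with the number of samples alone. This matters because a linear algorithm amplifies errors by the condition number of $W$. Corrections of any fixed order for this \emph{incidental parameter} bias are developed in \cite{BJW}, given good preliminary estimates and a bounded number of nuisance parameters per sample. We know of no earlier polynomial-time algorithm that learns \eqref{eq:model} for a general ill-conditioned $W$ with $m$ close to $n$.

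\paragraph{Our algorithm and analysis.}
We show that the nonlinearity can be removed before any tensor is decomposed. The only assumption on the structure of $W$ is $\mu$-\emph{incoherence}: the projector onto its column span has diagonal entries at most $\mu m/n$.

\begin{theorem}[Informally stated]\label{thm:inf1}
Let $f$ be the noisy-or or logistic link. Suppose that $W$ is $\mu$-incoherent with $\mu m\le n^{1-c}$ for a constant $c>0$, and that $|x_i|=o(\log n)$. Then for every distribution of $d$, any fixed number of moments of $x=b+Wd$ can be estimated from samples of $s$, to any inverse polynomial accuracy, in polynomial time. If $|x_i|=O(1)$, it suffices that $n\ge \mu m\, e^{O(\sqrt{\log n})}$.
\end{theorem}

So any algorithm that learns a linear model from a fixed number of approximate moments also learns its nonlinear counterpart. For binary hidden variables this gives the following.

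\begin{theorem}[Informally stated]
In the setting of Theorem~\ref{thm:inf1}, let $W$ have least singular value at least $1/\poly(n)$, and let $d\in\{0,1\}^m$ have any nondegenerate joint distribution. Then $W$ can be learned to any inverse polynomial accuracy in polynomial time. For a noisy-or network with bounded weights, bounded $\E x_i$ and independent diseases, the weights, leaks and priors can be learned to every accuracy $\eps$ in time $\poly(n,1/\eps)$.
\end{theorem}

The weights here are worst-case. Two columns of $W$ may differ by only $n^{-100}$, in which case a sample says almost nothing about which of the two diseases is present. The hidden vector may itself be the output of a deep network.

\section{Preliminaries and overview}

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the operator norm of matrices, and $\sigma_m(W)$ for the $m$-th singular value. Scalar functions act on vectors entrywise. The sign $\lesssim$ hides absolute constants. We treat convex programs and eigendecompositions as solved exactly. All our inequalities have room for exponentially small numerical errors.

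The \emph{leverage} of a subspace $V\subseteq\R^n$ with orthogonal projector $P$ is $\lev(V)=\max_iP_{ii}$. We write $\lev(W)$ for the leverage of the column span, so $\mu$-incoherence means $\lev(W)\le\mu m/n$. Note that $\lev(V)\ge1/n$ if $V\ne0$, and that
\begin{equation}\label{eq:lev}
|w_i|\le\sqrt{\lev(V)}\,\|w\|\qquad\text{for all }w\in V .
\end{equation}

\begin{definition}[Regular link]
Let $I$ be a closed interval with $1\in I\subseteq[-\kappa,\kappa]$. A function $f:I\to[0,1]$ is \emph{$\kappa$-regular} if, for some $\lambda\in(0,\kappa]$, the function $\lambda f$ has an extension $\varphi:\R\to\R$ such that
\begin{enumerate}
\item $1\le\varphi'\le\kappa$, and $\varphi'$ is $\kappa$-Lipschitz;
\item for $a\in I$ and $|u|\le1/2$ we have $\varphi(a+u)=\sum_{r\ge0}c_r(a)u^r$ with $|c_r(a)|\le\kappa$.
\end{enumerate}
We assume that $\lambda$ is known and that $\varphi$ and the $c_r$ can be evaluated efficiently.
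\end{definition}

For $B\ge1$, the noisy-or link is $e^{B+2}$-regular on $[0,B]$, with $\lambda=e^{B+1}$. The logistic link is $4e^{B+1}$-regular on $[-B,B]$, with $\lambda=4e^{B+1}$; here condition 2 follows from Cauchy's estimate, since $|f|\le1$ on the strip $|\mathrm{Im}\,u|\le1$. In both cases we keep the formula for $\lambda f$ within distance $1$ of $I$ and continue it affinely.

\begin{definition}[Nondegeneracy]
A random vector $d\in\{0,1\}^m$ is \emph{$\alpha$-nondegenerate} if $\E[p(d)^2]\ge\alpha\|p\|^2$ for every multilinear polynomial $p$ of degree at most two. Here $\|p\|$ is the norm of the coefficient vector.
\end{definition}

If each $d_j$ takes each value with probability at least $\rho$ given the others, then $\alpha\gtrsim\rho^2/m^4$ (Lemma~\ref{lem:nondeg}). This covers independent diseases, and any layer of a belief network whose units are noisy given their parents. It also covers RBMs in which each hidden unit has bias and total absolute weight $O(\log n)$.

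\subsection{The algorithm in a nutshell}

Take $b=0$, and suppose for a moment that the column span $V$ of $W$ is known. A natural estimate of $x$ from one sample is the vector $t\in V$ for which $f(t)-s$ is orthogonal to $V$. Disjoint blocks of symptoms give independent estimates of this kind. One would like to average their tensor products over many samples. There are three obstacles.

\medskip\noindent\emph{Difficulty 1:} The estimate is biased, because $\E f(t)\ne f(\E t)$. A known remedy is to expand around a pilot estimate and replace each power by a product of independent estimates; see Koltchinskii and Li \cite{KL}. In our case the inputs to this formula are biased themselves. We control their bias only in $\ell_2$, so on a few coordinates it may be large. We therefore flatten the link in a window of width $\delta$ around the pilot, restore the lost curvature using independent estimates, and solve the equation again. A coordinate that misses the window contributes an error of order $\delta^2$, and it can miss only if it already carries a bias of order $\delta$. So each round shrinks the $\ell_2$ bias by about $\delta$, with no factor of $m$.

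\medskip\noindent\emph{Difficulty 2:} The subspace is unknown, and PCA does not find it because the vectors $f(x)$ do not lie in it. Given a guess $U$, let $v\in U$ be the point at which the residual $y=\varphi(x)-\varphi(v)$ is orthogonal to $U$, and put $z=v+y$. The distance from $z$ to $U$ is $\|y\|$. Since $1\le\varphi'\le\kappa$, the distance from $z$ to $x\in V$ is at most $(1-1/\kappa)\|y\|$. Thus \emph{$z$ is closer to the true subspace than to the guess, whatever the guess is}. A step of online PCA on $z$ therefore makes progress. We use the convex form of online PCA from \cite{ACS}, with a constraint on the diagonal that keeps the guesses incoherent.

\medskip\noindent\emph{Difficulty 3:} Removing the bias requires the subspace, and finding the subspace requires unbiased estimates of $z$. Moreover, as with the PMI matrix in \cite{AGMR}, the diagonal of $yy^\top$ cannot be estimated. We show that both errors are small \emph{relative to the current residual} $\|y\|$, for every single $x$. Relative error bounds are also central in \cite{AGMR}. There the reference quantity is the signal, so an error remains at the end. Here the algorithm drives the reference quantity down.

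\section{Main Algorithms and Results}\label{sec:main}

Algorithm~\ref{alg:main} is the reduction. Its parameters are fixed at the end of this section. Estimators and pseudo-observations are defined in Section~\ref{sec:bias}. Let
\[
\mathcal Q=\{Q\in\R^{n\times n}:\ 0\preceq Q\preceq\Id,\ \ Q_{ii}\le\tau\text{ for all }i\}.
\]

\begin{algo}[Linearization]\label{alg:main}\leavevmode
\begin{enumerate}
\item Pad every sample with $n$ independent bits of mean $f(1)$. Set $Q=0$.
\item Repeat $T$ times:
\begin{enumerate}
\item Let $U$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1/(2\kappa)$.
\item Draw a sample and a random partition of the symptoms into blocks. Compute two pseudo-observations $\hat z,\hat z'$ for $U$ on disjoint sets of blocks.
\item Replace $Q$ by the Frobenius projection of $Q+\frac\eta2(\hat z\hat z'^\top+\hat z'\hat z^\top)$ onto $\mathcal Q$.
\end{enumerate}
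\item Keep the subspace $U$ of a uniformly random round. Return the map that takes a sample, draws a random partition $\pi$, and outputs $k$ estimators of level $D$ for $U$ on disjoint sets of blocks.
\end{enumerate}
\end{algo}

\begin{theorem}[Main theorem, arbitrary hidden variables]\label{thm:main}
For every $k$ there is a constant $C$ for which the following holds. Let $f$ be $\kappa$-regular on $I$, and let $0<\eps\le1/2$. Let $x$ be any random vector in $I^n\cap(b+V)$, where $b$ and the subspace $V\ne0$ are unknown and
\begin{equation}\label{eq:hyp}
\lev(V)\le\Big(\kappa\, e^{\sqrt{\log(n/\eps)}}\Big)^{-C}.
\end{equation}
Algorithm~\ref{alg:main} uses $\poly(n/\eps)$ samples and time. With probability $0.99$ it returns a polynomial-time randomized map from a fresh sample $s$ to vectors $t^1,\dots,t^k$ with these properties. Given $x$ and the random partition $\pi$, the vectors are independent and have second moments at most $\poly(n)$. Moreover,
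\[
\E\,\big\|\E[t^l\mid x,\pi]-x\big\|^2\le\eps^2\qquad(l=1,\dots,k).
\]
Under the same hypotheses, the tensors $\E[x^{\otimes l}]$ for $l\le k$ can be estimated within $\eps$, with probability $0.98$, using $\poly(n/\eps)$ samples and time.
\end{theorem}

Some relation between leverage and accuracy is unavoidable. If $V$ is spanned by $\one$, the law of $s$ depends only on the first $n$ moments of $f(x_1)$, and for our two links these do not determine $\E x_1$.

\begin{theorem}[Main theorem, dependent binary hidden variables]\label{thm:binary}
There is an absolute constant $C$ for which the following holds. Consider model \eqref{eq:model} with $d\in\{0,1\}^m$. Let $R\ge n$, and assume:
\begin{enumerate}
\item $f$ is $\kappa$-regular on $I$, and $\Pr[x\notin I^n]\le R^{-C}$;
\item $\lev(W)\le(\kappa\, e^{\sqrt{\log R}})^{-C}$;
\item $\sigma_m(W)\ge1/R$, and $d$ is $(1/R)$-nondegenerate.
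\end{enumerate}
Then with $\poly(R)$ samples and time, and with probability $0.95$, one can find $m$ and estimate $W$, $b$ and $\E d$ within $1/R$, up to permuting and complementing the hidden variables. If also $\sigma_m(W)\ge(\kappa\, e^{\sqrt{\log R}})^{C}$, one can then recover the hidden vector of a fresh sample exactly, with probability $1-1/R$.
\end{theorem}

When $W\ge0$ there is no ambiguity from complementing. The last assertion supplies samples of the hidden layer, to which the theorem can be applied again in a deeper network.

\begin{theorem}[Main theorem, noisy-or networks without systematic error]\label{thm:noisyor}
Fix constants $c>0$ and $\nu\ge1$, and let $n\ge n_0(c,\nu)$. Consider a noisy-or network with leaks $b_i\ge0$ and independent diseases with unknown priors $\rho_j$. Assume:
\begin{enumerate}
\item $0\le W_{ij}\le\nu$ and $b_i+\sum_j\rho_jW_{ij}\le\nu$;
\item $\lev(W)\le n^{-c}$;
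\item $\sigma_m(W)\ge n^{-\nu}$ and $n^{-\nu}\le\rho_j\le1-n^{-\nu}$.
\end{enumerate}
Then for \emph{every} $\eps>0$ one can estimate $(W,b,\rho)$ within $\eps$, up to permuting the diseases, with probability $0.9$, using $\poly(n,1/\eps)$ samples and time.
\end{theorem}

For comparison, take the random model of \cite{AGMR} with $m\le n^{1-c}$ and $pn\ge n^c$. With high probability each row of $W$ has $O(pm+\log n)$ nonzero entries. The rows are independent with second moment matrix $\succeq\Omega(p)\Id$, so the matrix Chernoff bound gives $\sigma_m(W)^2\gtrsim np$. The leverage is at most the largest squared row norm divided by $\sigma_m(W)^2$, which is $O(m/n+\log n/(pn))$. So Theorem~\ref{thm:noisyor} applies to inverse polynomial priors with $\rho(pm+\log n)=O(1)$. On the other hand, \cite{AGMR} allows $n/m$ to be polylogarithmic, which we do not.

Sections~\ref{sec:bias} and~\ref{sec:subspace} prove Theorem~\ref{thm:main}. The other two theorems are derived in Appendices~\ref{app:binary} and~\ref{app:exact}. The outside results we use are stated in Appendix~\ref{app:tools}.

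\paragraph{Padding.}
Step 1 of the algorithm replaces $x$ by $(x,\one)\in\R^{2n}$. This vector lies in the orthogonal sum of $V\times\{0\}$ and the line spanned by $w=((\Id-P)x_0,\one)$, where $x_0$ is any point of $I^n\cap(b+V)$. We have $\|w\|^2\ge n$, and \eqref{eq:lev} gives $|w_i|\le2\kappa\sqrt{n\lev(V)}$. So this linear subspace has leverage at most $5\kappa^2\lev(V)$. From now on $n$, $x$ and $V$ refer to the padded model, in which $x\in V$. The padding is dropped from the final output.

\paragraph{Parameters.}
Put
\[
L=\log(n/\eps),\qquad \zeta=e^{-10L},\qquad D=\lceil10\sqrt L\rceil,\qquad q=(k+2)(D+3)5^D .
\]
Let $K=(\kappa e^{\sqrt L})^{C_0}$. We choose $C_0=C_0(k)\ge1$ so that $K\ge\max(\kappa,q,L)$ and $K$ exceeds a large absolute constant. Then $K^{-D}\le\zeta$. Put
\[
\delta=K^{-10},\qquad\tau=K^{-30},\qquad\eta=\zeta/n^4,\qquad T=\lceil n/(\eta\zeta)\rceil .
\]
For $C$ large, \eqref{eq:hyp} gives $\lev(V)\le\tau$. In particular $K^{30}\le n$.

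\section{Removing the Bias on a Given Subspace}\label{sec:bias}

In this section we fix $x\in I^n$ and a subspace $U$ with projector $\Pi$ and $\lev(U)\le K^{-28}$. We do not assume that $x\in U$. Since $\varphi'\ge1$, there is a unique $v\in U$ such that
\[
y:=\varphi(x)-\varphi(v)\quad\text{satisfies}\quad\Pi y=0 .
\]
Each $x_i-v_i$ equals $y_i$ times a number in $[1/\kappa,1]$. Hence
\begin{equation}\label{eq:resid}
\|(\Id-\Pi)x\|\le\|x-v\|\le\|y\|,\qquad \|y\|^2/\kappa\le\langle y,x-v\rangle=\langle y,(\Id-\Pi)x\rangle .
\end{equation}
So $\|y\|$ is within a factor $\kappa$ of the distance from $x$ to $U$. In particular $\|x\|,\|v\|,\|y\|\le n$.

\subsection{The estimators}

Let $\xi=\lambda(s+g)$, where $g$ is an independent standard Gaussian vector. Then $\E\xi=\varphi(x)$. The noise is added so that Lipschitz functions of $\xi$ concentrate (Fact~\ref{fact:conc}).

Let $\pi:[n]\to[q]$ be uniformly random. We identify each of its $q$ \emph{blocks} with the diagonal matrix $A$ that has entry $q$ on the block and $0$ elsewhere, so $\E A=\Id$. Call $\pi$ \emph{good} if $\Pi A\Pi\succeq\Pi/2$ for every block. By Fact~\ref{fact:chernoff}, $\pi$ is bad with probability at most $qn\exp(-K^{27}/8)\le\zeta^2$. If $\pi$ is bad, all outputs below are set to zero.

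Let $[\,\cdot\,]_\delta$ denote clipping to $[-\delta,\delta]$. For $a\in I$ and real numbers $u^1,\dots,u^D$ (the superscripts are indices), define
\[
H_a(u^1,\dots,u^D)=\sum_{r=2}^Dc_r(a)\prod_{l=1}^r[u^l-a]_\delta .
\]
For $u=(u^0,\dots,u^D)$, let $a$ be the point of $I$ nearest to the pilot $u^0$. The \emph{corrected link} is
\[
\Phi(t;u)=\varphi(t)-H_a(t,\dots,t)+H_a(u^1,\dots,u^D).
\]
Put $h_l=\max(l-1,1)$, and note that $\sum_{l=0}^D\theta^{h_l}\le4\theta$ for $0<\theta\le1/2$. We have $|H_a|\le2\kappa\delta^2$, and $H_a$ is $2\kappa\delta^{h_l}$-Lipschitz in $u^l$. Since $c_r'=(r+1)c_{r+1}$, it is also $3\kappa\delta$-Lipschitz in $a$. Therefore
\begin{equation}\label{eq:Phi}
\Phi\text{ has slope in }[\tfrac12,2\kappa]\text{ in }t,\text{ and is }6\kappa\delta^{h_l}\text{-Lipschitz in }u^l\text{ for }0\le l\le D .
\end{equation}

\begin{definition}
An \emph{estimator of level $j\le0$} is the zero vector. An \emph{estimator of level $j\ge1$} uses a block $A$ and estimators $u^0,\dots,u^D$, where $u^l$ has level $j-h_l$ and no block is used twice. It is the solution $t\in U$ of
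\begin{equation}\label{eq:est}
\Pi A\big(\Phi(t;u)-\xi\big)=0 .
\end{equation}
A \emph{pseudo-observation} uses a block $A$ and estimators $t,u^0,\dots,u^D$ of level $D$, again with no block used twice. It is
\[
\hat z=t+\hat y,\qquad\text{where}\quad\hat y=A\big(\xi-\Phi(t;u)\big).
\]
\end{definition}

By induction, an estimator of level $j\ge1$ uses at most $5^j$ blocks, so $q$ blocks are enough for all our purposes. Given $x$ and $\pi$, objects built on disjoint sets of blocks are independent.

Let $\pi$ be good, and let $\Psi$ act entrywise with slopes at least $1/2$. For $t,t'\in U$ we have $\langle t-t',A(\Psi(t)-\Psi(t'))\rangle\ge\frac14\|t-t'\|^2$, and so
\begin{equation}\label{eq:stab}
\|t-t'\|\le4\,\big\|\Pi A\big(\Psi(t)-\Psi(t')\big)\big\| .
\end{equation}
For the same reason, \eqref{eq:est} is the optimality condition of a smooth strongly convex function on $U$. Its solution exists, is unique, and can be found in polynomial time.

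The main result of this section says that the bias is a small fraction of the residual.

\begin{proposition}[Relative bias bound]\label{prop:bias}
There is a number $\Delta=\Delta(x,\pi)$ with
\[
\E_\pi\Delta^2\le K^{-9}\|y\|^2+\zeta
\]
such that every estimator $t$ of level $D$ and every $\hat y$ as above satisfy
\[
\big\|\E[t\mid x,\pi]-v\big\|+\big\|\E[\hat y\mid x,\pi]-Ay\big\|\le\Delta .
\]
Moreover, $\E[(\|t\|+\|\hat y\|)^2\mid s,\pi]\le n^2$ for every $s\in\{0,1\}^n$ and every $\pi$.
\end{proposition}

\subsection{Warm-up: a single coordinate}

Call a real random variable $w$ \emph{tight} if $\Pr[|w-\E w|>\theta]\le2\exp(-K^2\theta^2/\delta^2)$ for all $\theta>0$. Since $K\ge L$ and $K$ is large, a tight variable satisfies
\begin{equation}\label{eq:tight}
\operatorname{Var}w\le\delta^2,\qquad\Pr\big[|w-\E w|>\delta/4\big]\le\zeta^2,\qquad\E\big(|w-\E w|-\delta/4\big)_+\le\zeta .
\end{equation}

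\begin{lemma}\label{lem:scalar}
Let $x\in I$ and $u^0\in\R$ be constants. Let $u^1,\dots,u^D$ be independent tight variables. Let $t$ be a tight variable, which may depend on them. Then
\[
|\E\Phi(t;u)-\varphi(\E t)|\lesssim\kappa\Big(\delta|\E t-x|+\delta^2\,\one\big[|u^0-x|>\tfrac\delta2\big]+\sum_{l=1}^D\delta^{h_l}|\E u^l-x|+\zeta\Big).
\]
\end{lemma}

\begin{proof}
Write $H_a(t)$ for $H_a(t,\dots,t)$, and let $\psi=\varphi-H_a$. Then $\E\Phi(t;u)-\varphi(\E t)$ equals
\[
\underbrace{\E\psi(t)-\psi(\E t)}_{E_1}\ +\ \underbrace{\E H_a(u^1,\dots,u^D)-H_a(x)}_{E_2}\ +\ \underbrace{H_a(x)-H_a(\E t)}_{E_3}.
\]
Each term is $O(\kappa\delta^2)$, because $|H_a|\le2\kappa\delta^2$ and $|\E\varphi(t)-\varphi(\E t)|\le\frac\kappa2\operatorname{Var}t$. This proves the lemma if $|u^0-x|>\delta/2$. So assume $|u^0-x|\le\delta/2$. Since $x\in I$, also $|a-x|\le\delta/2$.

If $|\E t-x|>\delta/4$, then $|E_1|\lesssim\kappa\delta^2\lesssim\kappa\delta|\E t-x|$. Otherwise $|\E t-a|\le3\delta/4$. By \eqref{eq:tight}, the expected distance from $t$ to the window $[a-\delta,a+\delta]$ is then at most $\zeta$. On this window $\psi$ is within $2\kappa\delta^{D+1}\le2\kappa\zeta$ of the affine function $\varphi(a)+\varphi'(a)(t-a)$. Both functions are $2\kappa$-Lipschitz on $\R$. Hence $|E_1|\lesssim\kappa\zeta$.

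By independence, $\E H_a(u^1,\dots,u^D)=\sum_rc_r(a)\prod_{l\le r}\E[u^l-a]_\delta$. We claim that
\[
\big|\E[u^l-a]_\delta-(x-a)\big|\le8|\E u^l-x|+\zeta .
\]
Indeed, if $|\E u^l-x|\le\delta/4$, clipping changes the mean by at most $\zeta$. Otherwise it is enough that the left side is at most $2\delta$. All factors have absolute value at most $\delta$. Replacing them by $x-a$ one at a time gives $|E_2|\lesssim\kappa\sum_l\delta^{h_l}(|\E u^l-x|+\zeta)$.

Finally, $|E_3|\lesssim\kappa\delta|\E t-x|$ by the Lipschitz bounds on $H_a$.
\end{proof}

\subsection{All coordinates together}

\begin{lemma}\label{lem:lip}
For fixed $\pi$, every estimator is an $8q$-Lipschitz function of $\xi$. Given $x$ and $\pi$, each of its coordinates is tight. This remains true if we also condition on some coordinates of $\xi$.
\end{lemma}

\begin{proof}
We may assume that $\pi$ is good, and we use induction on the level. Let $t,t'$ be the outputs on $\xi,\xi'$. By \eqref{eq:est}, \eqref{eq:stab} and \eqref{eq:Phi},
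\[
\|t-t'\|\le4q\Big(1+8q\sum_l6\kappa\delta^{h_l}\Big)\|\xi-\xi'\|\le8q\|\xi-\xi'\| .
\]
Since $t-t'\in U$, inequality \eqref{eq:lev} shows that each coordinate is $8K^{-13}$-Lipschitz. Fact~\ref{fact:conc} bounds its tails by $2\exp(-\Omega(K^{24}\theta^2))$. Tightness requires only the exponent $K^{22}\theta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Fix a good $\pi$. Let $\omega$ be the maximum of $\|\Pi Ay\|$ over all blocks, let $\gamma=K^{-7}$, and put
\[
\beta_j=16\omega+\gamma\|y\|+n\gamma^j+n\zeta .
\]
We show by induction that an estimator $t$ of level $j$ has $\|\E t-v\|\le\beta_j$. For $j\le0$ this follows from $\|v\|\le n$.

Let $j\ge1$. Write $\E_0$ for expectation conditioned on the coordinates of $\xi$ used by the pilot $u^0$. Put $\bar t=\E_0t$ and $\mathrm{err}=\E_0\Phi(t;u)-\varphi(\bar t)$. By Lemma~\ref{lem:lip}, we may apply Lemma~\ref{lem:scalar} under $\E_0$ in every coordinate. For the indicator we use
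\[
\delta\,\one\big[|u^0_i-x_i|>\tfrac\delta2\big]\le4|\E u^0_i-x_i|+\one\big[|u^0_i-\E u^0_i|>\tfrac\delta4\big].
\]
By \eqref{eq:tight}, the vector of the indicators on the right has expected norm at most $\sqrt n\,\zeta$. Taking norms and averaging over the pilot gives
\begin{equation}\label{eq:err}
\E\|\mathrm{err}\|\lesssim\kappa\Big(\delta\,\E\|\bar t-x\|+\sum_{l=0}^D\delta^{h_l}\|\E u^l-x\|+\sqrt n\,\zeta\Big).
\end{equation}
The pilot does not use the block $A$, so $\E_0[A\xi]=A\varphi(x)$. Applying $\E_0$ to \eqref{eq:est} therefore gives
\[
\Pi A\big(\varphi(\bar t)-\varphi(v)\big)=\Pi Ay-\Pi A\,\mathrm{err}.
\]
By \eqref{eq:stab}, $\|\bar t-v\|\le4\omega+4q\|\mathrm{err}\|$. Now use \eqref{eq:err}, the induction hypothesis and $\|x-v\|\le\|y\|$:
\[
\E\|\bar t-v\|\le4\omega+O(K^2)\Big(\delta\,\E\|\bar t-v\|+\delta\|y\|+\sum_l\delta^{h_l}\beta_{j-h_l}+\sqrt n\,\zeta\Big).
\]
We have $\beta_{j-h}\le\gamma^{-h}\beta_j$ and $\delta/\gamma=K^{-3}$. So each of the last three terms in the parentheses is $O(K^{-3}\beta_j)$. The first term can be moved to the left. Hence
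\[
\|\E t-v\|\le\E\|\bar t-v\|\le8\omega+O(\beta_j/K)\le\beta_j ,
\]
which completes the induction.

In a pseudo-observation, \eqref{eq:err} holds for the same reasons, now with $\bar t=\E t$. Thus
\[
\E\hat y-Ay=A\big(\varphi(v)-\varphi(\E t)-\E\,\mathrm{err}\big)
\]
has norm $O(K^2\beta_D)$. So we can take $\Delta=O(K^2\beta_D)$ for good $\pi$, and $\Delta=n^2$ for bad $\pi$. Since $\Pi y=0$,
\[
\E_\pi\omega^2\le\sum_A\E_\pi\|\Pi(A-\Id)y\|^2=q(q-1)\sum_i\Pi_{ii}y_i^2\le K^{-26}\|y\|^2 .
\]
Together with $\gamma^D\le\zeta$, this gives $\E_\pi\Delta^2\lesssim K^{-10}\|y\|^2+n^4\zeta^2$, which implies the stated bound.

For the second moments, note that $|\Phi(0;u)|\le3\kappa$. So \eqref{eq:stab} with $t'=0$ gives $\|t\|\le4q(\|\xi\|+3\kappa\sqrt n)$. Also $\|\hat y\|\le q(\|\xi\|+3\kappa\sqrt n+2\kappa\|t\|)$. Since $\E[\|\xi\|^2\mid s]\le2\kappa^2n$, the second moment is $O(K^8n)$, which is at most $n^2$.
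\end{proof}

\section{Finding the Subspace through the Nonlinearity}\label{sec:subspace}

Let $P$ be the projector onto the true subspace $V$. Then $P\in\mathcal Q$. For $Q\in\mathcal Q$, let $U$ be the subspace in Step 2(a). Its projector satisfies $\Pi\preceq2\kappa Q$. So $\lev(U)\le2\kappa\tau\le K^{-28}$, and Section~\ref{sec:bias} applies. The next lemma shows that the update points towards $P$, for every $Q$ and every $x$.

\begin{lemma}[Progress lemma]\label{lem:progress}
Let $Q\in\mathcal Q$ and $x\in V\cap I^n$. Let $\hat z,\hat z'$ be pseudo-observations for $U$ on disjoint sets of blocks. Then
\[
\E\big[\hat z^\top(P-Q)\hat z'\mid x\big]\ge\frac{\|y\|^2}{4\kappa}-n\zeta .
\]
\end{lemma}

\begin{proof}
Let $M=P-Q$, so that $\|M\|\le1$ and $|M_{ii}|\le\tau$. Let $z=v+y$ and $w=v^\top(\Id-Q)v\ge0$.

We first treat the ideal vector $z$. The subspace $U$ is invariant under $Q$, with $v\in U$ and $y\perp U$. On $U^\perp$ the eigenvalues of $Q$ are below $1/(2\kappa)$. Hence
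\[
z^\top(\Id-Q)z\ge w+\Big(1-\frac1{2\kappa}\Big)\|y\|^2 .
\]
On the other hand, $x\in V$ and $|z_i-x_i|=|y_i-(x_i-v_i)|\le(1-1/\kappa)|y_i|$. Hence
\[
z^\top(\Id-P)z\le\|z-x\|^2\le\Big(1-\frac1\kappa\Big)\|y\|^2 .
\]
Subtracting,
\begin{equation}\label{eq:ideal}
z^\top Mz\ge w+\frac{\|y\|^2}{2\kappa}.
\end{equation}

Given $x$ and $\pi$, the two pseudo-observations are independent. By Proposition~\ref{prop:bias}, their means are $v+Ay+e$ and $v+A'y+e'$, where $A,A'$ are different blocks and $\|e\|,\|e'\|\le\Delta$. Since $\E_\pi[A_{ii}A'_{jj}]=\one[i\ne j]$,
\begin{equation}\label{eq:diag}
\E_\pi\big[(v+Ay)^\top M(v+A'y)\big]=z^\top Mz-\sum_iM_{ii}y_i^2\ge z^\top Mz-\tau\|y\|^2 .
\end{equation}

It remains to bound the terms containing $e$ or $e'$. The vector $v$ is large, but $M$ nearly annihilates it. Indeed $Mv=(\Id-Q)v-(\Id-P)(v-x)$, so $\|Mv\|\le\sqrt w+\|y\|$. The total absolute value of these terms is therefore at most
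\[
2\Delta\big(\sqrt w+(q+1)\|y\|\big)+\Delta^2\le w+\frac{\|y\|^2}{8\kappa}+K^4\Delta^2 .
\]
Average over $\pi$ and combine with \eqref{eq:ideal} and \eqref{eq:diag}. The term $w$ cancels, and we get the lower bound $\big(\frac3{8\kappa}-\tau-K^{-5}\big)\|y\|^2-K^4\zeta$. This implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q_i$ be the matrix at the start of round $i$, and let $G_i=\frac12(\hat z\hat z'^\top+\hat z'\hat z^\top)$ be the update in that round. By Proposition~\ref{prop:bias} and conditional independence, $\E\|G_i\|_F^2\le n^4$. Since $\mathcal Q$ is convex and contains $P$,
\[
\|Q_{i+1}-P\|_F^2\le\|Q_i-P\|_F^2-2\eta\langle G_i,P-Q_i\rangle+\eta^2\|G_i\|_F^2 .
\]
Summing and using $\|P\|_F^2\le n$ gives
\[
\frac1T\sum_{i=1}^T\E\langle G_i,P-Q_i\rangle\le\frac n{2\eta T}+\frac{\eta n^4}2\le\zeta .
\]
Each round uses a fresh sample. So by Lemma~\ref{lem:progress}, the quantity $\E_x\|y\|^2$ for the subspace of a random round has mean at most $4\kappa(n+1)\zeta$. By Markov's inequality, with probability $0.99$ the subspace we keep satisfies
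\begin{equation}\label{eq:final}
\E_x\|y\|^2\le n^2\zeta=\eps^{10}/n^8 .
\end{equation}
The outputs $t^1,\dots,t^k$ are independent given $x$ and $\pi$, and have second moments at most $n^2$. They satisfy $\|\E[t^l\mid x,\pi]-x\|\le\Delta+\|y\|$. By \eqref{eq:final} and Proposition~\ref{prop:bias}, the mean square of this bound is at most $\eps^2$.

For the moments, replace the conditional means by $x$ one factor at a time. This gives
\[
\big\|\E[t^1\otimes\dots\otimes t^l]-\E[x^{\otimes l}]\big\|\le ln^{l-1}\eps .
\]
The tensor product has second moment at most $n^{2l}$. So it suffices to run the algorithm with accuracy $\eps/(2kn^k)$ and to average over $\poly(n/\eps)$ fresh samples. This changes $\sqrt L$, and hence $C$, by a constant factor.
\end{proof}

\section{Conclusions}

For incoherent weight matrices, a known regular link does not stand in the way of the method of moments. The link can be undone in polynomial time with no knowledge of the hidden distribution, and the linear theory then applies as it stands. This answers the question of \cite{AGMR} for a broad class of models and removes the systematic error from their motivating example.

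The result is asymptotic, and we have not tried to keep the exponents small. It does not cover networks in which $n/m$ is a constant, such as the QMR-DT network, or networks in which some disease has only a few symptoms. We leave open how far the factor $e^{O(\sqrt{\log n})}$ can be lowered for binary hidden variables, and whether an unknown link can be learned along with the subspace.

\appendix

\section{Linear models with binary hidden variables}\label{app:binary}

\begin{lemma}\label{lem:nondeg}
Suppose that each $d_j$ takes each value with probability at least $\rho$ given the other coordinates. Then $d$ is $\Omega(\rho^2/m^4)$-nondegenerate.
\end{lemma}

\begin{proof}
Let $p$ be multilinear of degree at most two, and let $\theta^2=\E p(d)^2$. For $|S|\le2$, each pattern on $S$ has probability at least $\rho^2$ given the other coordinates. So the finite difference $\partial_Sp$ satisfies $\E(\partial_Sp)^2\le4\theta^2/\rho^2$. For $|S|=2$ this difference is the coefficient $p_S$, so $|p_S|\le2\theta/\rho$. Next, $\partial_jp=p_j+\sum_{l\ne j}p_{jl}d_l$ gives $|p_j|\le2m\theta/\rho$. The constant term is then $O(m^2\theta/\rho)$. Hence $\|p\|\lesssim m^2\theta/\rho$.
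\end{proof}

The linear model with dependent binary hidden units is studied in \cite{JWCKN}, whose algorithm uses third moments and takes time exponential in $m$ in general. With fourth moments one can instead find the quadratic polynomials that vanish on the data and diagonalize them simultaneously. This idea is due to van der Veen \cite{vdV}. We need a quantitative form of it.

\begin{lemma}\label{lem:linear}
There is a constant $C_1$ for which the following holds. Let $x=b+Wd$, where $d\in\{0,1\}^m$ is $\alpha$-nondegenerate. Let $R\ge2$ be an upper bound on $n$, $\|b\|$, $\|W\|$, $1/\sigma_m(W)$ and $1/\alpha$. Suppose we know the moments of $x$ of order at most four within $\eps\le R^{-C_1}$. Then in polynomial time, with probability $0.99$, we can find $m$ and estimate $(W,b,\E d)$ within $R^{C_1}\eps$, up to permuting and complementing the $d_j$.
\end{lemma}

\begin{proof}
In this proof, \emph{bounded} means at most $R^{O(1)}$, and \emph{close} means within $R^{O(1)}\eps$.

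The covariance of $x$ has rank $m$, and its nonzero eigenvalues are at least $\alpha\sigma_m(W)^2$. By the Weyl and Davis--Kahan theorems, we find $m$ and a matrix $X\in\R^{n\times m}$ with orthonormal columns whose span is close to that of $W$. Put $w=X^\top x$. Then $d_j=\langle a_j,w\rangle+\text{const}$ holds exactly, where $a_1,\dots,a_m$ are the rows of $(X^\top W)^{-1}$. This matrix and its inverse are bounded. So the change of variables between quadratic polynomials in $w$ and in $d$ is bounded in both directions.

Consider the form $p\mapsto\E p(w)^2$ on polynomials of degree at most two. We know a matrix close to its Gram matrix. Each such polynomial is uniquely the sum of a multilinear polynomial in $d$ and a combination of the polynomials $d_j^2-d_j$. By nondegeneracy, the kernel of the form is spanned by the $d_j^2-d_j$, and all other eigenvalues are at least $R^{-O(1)}$. By Davis--Kahan we obtain polynomials close to an orthonormal basis $p_i=\sum_jS_{ij}(d_j^2-d_j)$ of the kernel. Here $S$ and $S^{-1}$ are bounded. Stacking the quadratic parts of the $p_i$ gives the tensor $\sum_ja_j\otimes a_j\otimes S_j$, where $S_j$ is the $j$-th column of $S$. Fact~\ref{fact:jennrich} now gives vectors close to $\pm a_j/\|a_j\|$.

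We thus know numbers close to the moments of $t=\pm\langle a_j,w\rangle/\|a_j\|$. This variable takes two values $t_0,t_1$, so $t^2=(t_0+t_1)t-t_0t_1$. Regressing $t^2$ on $(1,t)$ and solving a quadratic equation gives $t_0$ and $t_1$. Both steps amplify errors by a bounded factor, because $\operatorname{Var}t\ge\alpha/\|a_j\|^2$ and $|t_1-t_0|=1/\|a_j\|$. The affine function $(t-t_0)/(t_1-t_0)$ of $w$ is $d_j$ or $1-d_j$.

We now know numbers close to the joint first and second moments of $(x,d)$, for the relabeled $d$. Regressing $x$ on $(1,d)$ gives $(b,W)$. The Gram matrix of this regression has bounded inverse by nondegeneracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Condition $d$ on the event $x\in I^n$. This changes its moments by $O(R^{-C})$, so it remains $1/(2R)$-nondegenerate. The algorithm below uses $R^{O(1)}$ samples, with an exponent that does not depend on $C$. So for large $C$, all its samples come from the conditioned model with probability $0.99$.

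In the conditioned model $\E x_i^2\le\kappa^2\le R$. By nondegeneracy, $\|b\|$ and $\|W\|$ are at most $R^{O(1)}$. Apply Theorem~\ref{thm:main} with $k=4$ and $\eps=R^{-C_2}$, where $C_2$ is a large constant. Hypothesis \eqref{eq:hyp} follows from assumption 2 when $C$ is large. Lemma~\ref{lem:linear} then gives estimates $\hat W,\hat b$ and the first assertion.

To decode a fresh sample, compute one output $t$ of the linearization map and round the entries of $\hat W^+(t-\hat b)$. By Markov's inequality, the mean of this vector given $x$ and $\pi$ is within $1/4$ of $d$, except with probability $1/(2R)$. By Lemma~\ref{lem:lip}, each entry is an $O(q/\sigma_m(W))$-Lipschitz function of $\xi$. The extra assumption gives $\sigma_m(W)\ge K^4$. By Fact~\ref{fact:conc}, all entries are then less than $1/4$ from their means, except with probability $1/(2R)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:noisyor}}\label{app:exact}

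Theorem~\ref{thm:binary} gives a warm start. We then fix one statistic of the sample, show that its expectation is a well-conditioned function of the parameters, and invert this function by simulation. Below, $N$ stands for quantities of size $n^{O(1)}$ that may change from line to line. Their exponents may depend on $\nu$, but not on the constant $\nu'$ introduced next.

\subsection{Warm start}

OR each symptom with an independent bit that is $0$ with probability $1/e$. This adds $1$ to each leak. Let $\theta=(W,b,\rho)$ be the resulting parameter vector. Every $\theta'$ in a ball $\mathcal B$ of radius $1/N$ around $\theta$ defines a distribution with $x\ge0$, even if some of its weights are slightly negative. It has $\sigma_m(W')\ge1/N$, and its hidden vector is $(1/N)$-nondegenerate by Lemma~\ref{lem:nondeg}.

Let $I=[0,c'\log n]$. Under $\theta'$, up to an additive constant, $x_i$ is at most a sum of independent variables in $[0,\nu]$ with total mean at most $2\nu$. By the Chernoff bound, this sum exceeds $u$ with probability at most $(2e\nu/u)^{u/\nu}$. Hence $\Pr[x\notin I^n]=n^{-\omega(1)}$, uniformly on $\mathcal B$.

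The link is $e^2n^{c'}$-regular on $I$. Choose $c'$ small in terms of $c$. Then for any constant $\nu'$ and all large $n$, Theorems~\ref{thm:main} and~\ref{thm:binary} apply with accuracy $\eps_0=n^{-\nu'}$. We obtain an estimate $\theta_0$ with $\|\theta_0-\theta\|\le\eps_0$, after relabeling the diseases. We also obtain a subspace $U$ of the padded space that satisfies \eqref{eq:final} for accuracy $\eps_0$.

\subsection{A well-conditioned statistic}

Fix this $U$. From one sample, build estimators $t^1,\dots,t^4$ of level $D$ and a vector $\hat y$, all on disjoint sets of blocks. Define $F=(F_1,F_2)$ by
\[
F_1(\theta')=\E_{\theta'}[t^1\otimes t^2\otimes t^3\otimes t^4],\qquad F_2(\theta')=\E_{\theta'}[\hat y\otimes t^1].
\]

\begin{lemma}\label{lem:modulus}
If the radius $1/N$ of $\mathcal B$ is small enough and $\nu'$ is large enough, then every $\theta'\in\mathcal B$ satisfies
\[
\|\theta'-\theta\|\le N\big(\|F(\theta')-F(\theta)\|+\eps_0\big).
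\]
\end{lemma}

\begin{proof}
Let $r=r(\theta')=(\E_{\theta'}\|y\|^2)^{1/2}$. Proposition~\ref{prop:bias} holds for every $x\in I^n$, so it applies under $\theta'$. For $x\notin I^n$ its bias inequality holds with $\Delta=N$, by the second moment bound, and this event has probability $n^{-\omega(1)}$. Hence
\[
(\E_{\theta'}\Delta^2)^{1/2}\le K^{-4}r+\eps_0,\qquad\text{and}\qquad r(\theta)\le\eps_0 .
\]

Under $\theta'$ the padded vector is $x=\tilde W'\binom1d$, where $\tilde W'=\left(\begin{smallmatrix}b'&W'\\ \one&0\end{smallmatrix}\right)$. All singular values of $\tilde W'$, and of the second moment matrix of $\binom1d$, lie in $[1/N,N]$. So by \eqref{eq:resid}, $r$ is within a factor $N$ of $\|(\Id-\Pi)\tilde W'\|$. This has two consequences. First, $r\le N(\eps_0+\|\theta'-\theta\|)$, so by the choice of $\mathcal B$ and $\nu'$ we can make $r$ smaller than any given $1/N$. Second, the matrix $Z=(\Id-\Pi)\tilde W'(\tilde W')^+$ satisfies $\|Z\|_F\le Nr$ and $Zx=(\Id-\Pi)x$.

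Let $\bar y$ and $\bar t$ be the means of $\hat y$ and $t^1$ given $x$ and $\pi$. Then $\|\bar y-Ay\|\le\Delta$ and $\|\bar t-x\|\le\|y\|+\Delta$. Using $\E_\pi A=\Id$ and \eqref{eq:resid},
\begin{align*}
\langle Z,F_2(\theta')\rangle&=\E\langle\bar y,(\Id-\Pi)x\rangle+\E\big[\bar y^\top Z(\bar t-x)\big]\\
&\ge r^2/\kappa-r(K^{-4}r+\eps_0)-Nr(r+\eps_0)^2 .
\end{align*}
The left side is at most $Nr\|F_2(\theta')\|$. Since $r$ and $\eps_0$ are small, it follows that $r\le N(\|F_2(\theta')\|+\eps_0)$. At the true parameter, $\|\bar y\|\le q\|y\|+\Delta$ gives $\|F_2(\theta)\|\le N\eps_0$. Therefore
\[
r\le N\big(\|F(\theta')-F(\theta)\|+\eps_0\big).
\]

As in the proof of Theorem~\ref{thm:main}, $F_1(\theta')$ is within $N(r+\eps_0)$ of $\E_{\theta'}[x^{\otimes4}]$. Because of the padding, this tensor contains all moments of order at most four. So the moments of $x$ under $\theta$ and $\theta'$ differ by at most $\eps_1=N(\|F(\theta')-F(\theta)\|+\eps_0)$.

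If $\eps_1$ is too large for Lemma~\ref{lem:linear}, then $\eps_1\ge1/N$ and there is nothing to prove. Otherwise one input to that lemma is valid for both models, and with positive probability its output is correct for both. So $\theta'$ is within $N\eps_1$ of a permuted and complemented copy of $\theta$. Every copy other than $\theta$ is at distance at least $\sigma_m(W)$ from $\theta$. For $\mathcal B$ small, the copy nearest to $\theta'$ is therefore $\theta$ itself.
\end{proof}

\subsection{Local refinement}

By Proposition~\ref{prop:bias}, the statistic that defines $F$ has second moment at most $N$ given any $s$. The law of $(d,s)$ is a product of conditional Bernoulli laws, whose parameters have first and second derivatives at most $N$ on $\mathcal B$. So the first and second derivatives of this law have total variation at most $N$. Hence those of $F$ have norm at most $N$.

Now fix one value $N\ge100$ that serves in all these bounds and in Lemma~\ref{lem:modulus}. Let $h=1/(4N^2)$, and choose $\nu'$ so that $\eps_0\le h/(4N)$. For a unit vector $u$, Lemma~\ref{lem:modulus} with $\theta'=\theta+hu$ gives
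\[
h\le N\big(h\|\nabla F(\theta)u\|+Nh^2+\eps_0\big)\le Nh\|\nabla F(\theta)u\|+h/2 .
\]
So the Jacobian $\nabla F(\theta)$ has least singular value at least $1/(2N)$.

We can estimate $F(\theta)$ from the data, and $F(\theta')$ by simulating the network $\theta'$. In both cases the cost is polynomial in $n$ and the inverse accuracy. Let $\mathcal B'$ be the ball of radius $N^{-3}$ around $\theta$. It contains $\theta_0$. Finite differences at $\theta_0$ give a matrix $J$ with $\|J-\nabla F(\theta')\|\le1/(10N)$ for all $\theta'\in\mathcal B'$. Then $J$ has full column rank and $\|J^+\|\le5N/2$. Iterate
\[
\theta_{i+1}=\theta_i+J^+\big(\hat F(\theta)-\hat F(\theta_i)\big),
\]
where the estimates $\hat F$ have error at most $\eps_2=\min(\eps,N^{-3})/(10N)$. For $\theta_i\in\mathcal B'$,
\[
\|\theta_{i+1}-\theta\|\le\|J^+\|\Big(\big\|J(\theta_i-\theta)-F(\theta_i)+F(\theta)\big\|+2\eps_2\Big)\le\tfrac14\|\theta_i-\theta\|+\tfrac12\min(\eps,N^{-3}).
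\]
So the iterates stay in $\mathcal B'$ and come within $\eps$ of $\theta$ after $O(\log(1/\eps))$ steps. By Chebyshev's inequality, $\poly(n,1/\eps)$ draws make all these estimates accurate with probability $0.99$. The total failure probability, including the warm start, is below $0.1$. Subtracting $1$ from the leaks completes the proof. \qed

\section{Toolbox}\label{app:tools}

\begin{fact}[Concentration]\label{fact:conc}
Let $s\in\{0,1\}^n$ have independent coordinates, let $g$ be an independent standard Gaussian vector, and let $\xi=\lambda(s+g)$. For every $1$-Lipschitz $\psi:\R^n\to\R$,
\[
\Pr\big[|\psi(\xi)-\E\psi(\xi)|>\theta\big]\le2\exp(-c\theta^2/\lambda^2),
\]
where $c>0$ is an absolute constant.
\end{fact}

Indeed, the convolution of $\mathcal N(0,1)$ with any law on $[0,1]$ satisfies a log-Sobolev inequality with an absolute constant \cite{CCN}. The fact follows by tensorization and Herbst's argument.

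\begin{fact}[Matrix Chernoff bound \cite{Tropp}]\label{fact:chernoff}
Let $X_i$ be independent positive semidefinite matrices of dimension at most $n$, with $\|X_i\|\le\theta$ and $\sum_i\E X_i\succeq\Id$. Then $\sum_iX_i\succeq\Id/2$ except with probability $n\exp(-1/(8\theta))$.
\end{fact}

\begin{fact}[Robust Jennrich algorithm \cite{BCMV}]\label{fact:jennrich}
There is a constant $C$ for which the following holds. Let $T=\sum_{j=1}^ma_j\otimes b_j\otimes c_j$, where the three $m\times m$ factor matrices and their inverses have norm at most $R\ge2m$. Given $T$ within error $\eps\le R^{-C}$, a randomized polynomial-time algorithm returns all the rank-one terms within $R^C\eps$, with probability $0.99$.
\end{fact}

\end{document}
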